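# Differentially Private Hypothesis Testing from Denoised Tables: Lower Bounds for Goodness of Fit and Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A table of counts is commonly made differentially private by adding noise to each cell. It is then often *denoised*, that is, replaced by the nearest nonnegative table with the correct total. The chi-squared tests of Gaboardi, Lim, Rogers and Vadhan use the denoised table to estimate marginals, but they compute their statistics from the noisy one. We show that when the number of cells $d$ is large, no test can do as well from the denoised table alone.

We consider testing uniformity against alternatives at a fixed total variation distance, with fixed error probabilities and $\epsilon\le1$. With Laplace noise, $O(d^{3/4}/\epsilon)$ samples suffice before denoising. After denoising, the sample complexity is
$$\Theta\Big(\frac d\epsilon\,(1+\epsilon\ln d)^{1/4}\,e^{-\frac12\sqrt{\epsilon\ln d}}\Big),$$
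which is almost enough to learn the whole distribution. When $\epsilon\ln d\to0$ there is a sharp threshold, and we find its constant. With Gaussian noise of variance $\sigma^2$ and $\delta\le1/d$, the sample complexity after denoising is only $\Theta(\sigma d^{4/5}(\ln d)^{-1/10})$. Both lower bounds on the rate also hold for independence testing at distance at most $1/100$.

## 1 Introduction

Analysts who test hypotheses on sensitive categorical data often see only a table released under *differential privacy* [DMNS06]. Gaboardi, Lim, Rogers and Vadhan [GLRV16] showed how to test goodness of fit and independence when that table is formed by adding Laplace or Gaussian noise to every count. Their tests choose critical values that allow for the noise. In their experiments a modest number of extra samples restores the classical power, and Laplace noise does better than Gaussian noise.

A noisy table can have negative entries and the wrong total. The procedure `2MLE` of [GLRV16] therefore begins by computing the most likely nonnegative table with the right total, following [LWK15]. We call this the *denoised table*. It is never farther from the true table in Euclidean distance, and it looks like ordinary data, so it is a natural thing to publish. We ask whether the tests of [GLRV16] can be improved so that they need only this table.

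For large tables they cannot, even if the analyst knows exactly how the table was made. Denoising keeps the cells that lie above some threshold and discards the value of that threshold. The tail of the Laplace distribution is memoryless. So if the threshold exceeds all the true counts, the values that remain say nothing about the data, and only their positions do. Positions are of no use against an alternative whose cell labels are unknown.

### 1.1 Contributions

Throughout, the error probabilities and the distance $\Delta$ between null and alternative are fixed. We take $d$ large, $\epsilon\le1$, and, for Gaussian noise, $\delta\le1/d$. With $\sigma^2$ the variance of the Gaussian noise, put
$$N_{\rm Lap}=\frac d\epsilon(1+\epsilon\ln d)^{1/4}e^{-\frac12\sqrt{\epsilon\ln d}},\qquad N_{\rm Gauss}=\frac{\sigma d^{4/5}}{(\ln d)^{1/10}}.$$

We first identify the distribution of the denoised Laplace table when no true count is too large (Theorem 5.2). Up to an explicit error, its positive entries are the lengths of the pieces of a randomly broken stick, whatever the data are.

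We then prove that every test of uniformity from the denoised table needs $\Omega(N_{\rm Lap})$ or $\Omega(N_{\rm Gauss})$ samples, according to the noise (Theorems 5.4 and 5.5). The same holds for independence when $\Delta\le1/100$ (Theorem 6.1). These bounds also apply to any rounded table or synthetic data set generated from the denoised table.

For uniformity we match both bounds up to constant factors (Theorems 7.1 and 7.2). The main tool is a Monte Carlo test, `MCSupp`, that counts the nonzero cells. For fixed $\epsilon$ and $\delta=d^{-O(1)}$, the sample sizes compare as follows.

| Noise | Noisy table (upper bound) | Denoised table (tight) |
|---|---|---|
| Laplace | $O(d^{3/4})$ | $d^{1-o(1)}$ |
| Gaussian | $d^{3/4+o(1)}$ | $d^{4/5+o(1)}$ |

In this regime Gaussian noise is polynomially better than Laplace noise after denoising, despite its larger variance.

Lastly, for Laplace noise with $\epsilon\ln d\to0$, we show that the best worst-case power jumps from $\alpha$ to $1$ at $n=\kappa^*d/\epsilon$, for an explicit $\kappa^*=\kappa^*(\Delta)$ (Theorem 7.3).

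## 2 Related Work

Chi-squared tests for noisy tables are developed in [GLRV16, WLK15, KR17]. Cai, Daskalakis and Kamath [CDK17] computed the variance of a chi-squared statistic under Laplace noise and identified the scale $d^{3/4}/\epsilon$. Lemma 5.1, which we include as a baseline, is essentially their calculation. A private algorithm that sees the true data needs only $\Theta(\sqrt d)$ samples for fixed $\epsilon$ and $\Delta$, and the dependence on all parameters is given in [ASZ18]. We know of no earlier lower bound for tests on denoised tables beyond those inherited from models in which the test sees more.

The closest work on the cost of consistency is that of Abowd et al. [A+21]. They show that any private nonnegative table with an accurate total loses a logarithmic factor in the error of some cell. Their result covers all mechanisms. Ours concerns one standard mechanism, and shows a polynomial loss for all tests. Zhu, Van Hentenryck and Fioretto [ZVF21] study the bias and variance caused by projection. Dolera and Favaro [DF21] show, in fixed dimension, that significance suffers when negative cells are set to zero and the noise is ignored. That loss can be repaired by recalibrating the test, whereas the loss shown here cannot.

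Several of our tools are borrowed. Xu and Duan [XD23] found the distribution of the projection of *centered* i.i.d. Laplace variables onto an $\ell_1$ ball, including the Poisson-type law of its support size. Theorem 5.2 is an analogue for the simplex, proved with Rényi's representation [R53], and its point is that the law persists when data are added. Randomly labeled alternatives and tests that count occupied cells are classical in uniformity testing; see [P08]. Our Monte Carlo calibration is a special case of the one in [GLRV16].

## 3 Differential Privacy Preliminaries

A database has $n$ records, each in one of $d$ cells, and $n$ is public. Two databases are *neighbors* if they differ in one record.

**Definition 3.1** ([DMNS06]). A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

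Let $X$ be the vector of counts. As in [GLRV16], the *noisy table* is $W=X+Z$, where the $Z_i$ are i.i.d. from
$$\mathrm{Laplace}(b),\quad b=2/\epsilon,\qquad\text{or}\qquad N(0,\sigma^2),\quad \sigma=2\sqrt{\ln(2/\delta)}/\epsilon .$$
These give $(\epsilon,0)$- and $(\epsilon,\delta)$-differential privacy, respectively.

We write $f$, $F$ and $v$ for the density, distribution function and variance of the noise. We also write $g(x)=\mathbb E(x+Z_1)_+$, so that $g'=F$. Set $\omega=b$ for Laplace noise and $\omega=\sigma/\sqrt{\ln d}$ for Gaussian noise. Our assumptions give $\omega\ge2$.

For Laplace noise,
$$g(x)=x_++\tfrac b2e^{-|x|/b},\qquad g(x)/b-F(x)=\psi(x/b),\quad\text{where }\psi(y)=y_+-1+e^{-y_+},\tag{1}$$
and $\mathbb E(x+Z_1)_+^2=2b\,g(x)$ for $x\le0$. For Gaussian noise, at $x=-\sigma z$ with $z\to\infty$, the standard tail expansions give
$$\frac{f(x)}{F(x)}=\frac{z+(1+o(1))/z}{\sigma},\qquad g(x)\sim\frac\sigma zF(x),\qquad \mathbb E(x+Z_1)_+^2\sim\frac{2\sigma}zg(x).\tag{2}$$

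For $w\in\mathbb R^d$ and $0<\gamma\le1$, the first step of `2MLE` computes
$$\Pi(w)=\arg\min\Big\{(1-\gamma)\|w-x\|_1+\gamma\|w-x\|_2^2\ :\ x\ge0,\ \sum_ix_i=n\Big\}.$$
The *denoised table* is $\tilde X=\Pi(W)$. The next formula is standard for $\gamma=1$ [WC13].

**Lemma 3.2.** *For every $\gamma$ we have $\Pi(w)_i=(w_i-T)_+$, where $T$ is the solution of $\sum_i(w_i-T)_+=n$. Consequently:*

1. *$\Pi(w)$ does not change when a constant is added to every entry of $w$.*
2. *If $\sum_i(w_i-\tau)_+\ge n$, then $\Pi(w)=\Pi((w-\tau)_+)$.*

*Proof.* The function $\phi(y)=(1-\gamma)|y|+\gamma y^2$ is strictly convex. Let $\xi$ be a subgradient of $\phi$ at $T$. The proposed solution has residuals $r_i=\min(w_i,T)$.

Let $y=w-x$ for a feasible $x$. Then $\phi(y_i)\ge\phi(r_i)+\xi(y_i-r_i)$. This is immediate if $r_i=T$. Otherwise $y_i\le w_i=r_i<T$, and the subgradients at $r_i$ are at most $\xi$. Since $\sum_i(y_i-r_i)=0$, summing proves optimality. Strict convexity gives uniqueness. Item 1 is now clear, and item 2 holds because $T\ge\tau$. ∎

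## 4 Hypothesis Testing Preliminaries

Let $X\sim\mathrm{Multinomial}(n,p)$, let $u$ be the uniform distribution, and put $\lambda=n/d$. Fix $\Delta\in(0,1)$ and $\alpha,\beta>0$ with $\alpha+\beta<1$.

A distribution is *far* if its total variation distance from every null distribution is at least $\Delta$. A test *succeeds* if it has Type I error at most $\alpha$, and Type II error at most $\beta$ at every far distribution. The *sample complexity* is the least $n$ at which some test succeeds.

Constants $c,C>0$ may change from line to line and depend only on $\alpha,\beta,\Delta$. We take $d$ sufficiently large in terms of these parameters and of any constants fixed in a proof. All $o(1)$ terms are uniform in $\epsilon\le1$ and $\delta\le1/d$.

For a simple null, the *Monte Carlo test* based on a statistic simulates $m=\lceil1/\alpha\rceil$ null copies of it. The test rejects when the observed value is strictly more extreme, in a specified direction, than all the copies.

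**Lemma 4.1.** *The Monte Carlo test has Type I error at most $\alpha$. Suppose there is a cutoff such that, with probability at least $1-\beta/(m+1)$ in each case, the statistic is more extreme than the cutoff under every far distribution and less extreme under the null. Then the test succeeds.*

*Proof.* The first claim follows from exchangeability, and the second from a union bound. ∎

One can always test by learning the distribution.

**Lemma 4.2.** *For any set of null distributions, some test based on $\tilde X$ succeeds once $n\ge Cd\sqrt v$.*

*Proof.* By Lemma 3.2, $\Pi$ is the Euclidean projection onto a convex set that contains $np$. Hence $\mathbb E\|\tilde X-np\|_1\le\sqrt d\,\mathbb E\|W-np\|_2\le\sqrt{d(n+dv)}$. Reject when $\tilde X/n$ is at distance more than $\Delta/2$ from the null set, and apply Markov's inequality. ∎

We will also use the usual second difference formulas. If $U$ is the sum of two independent uniform variables on $[0,1]$, then
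$$\partial_\mu^2\,\mathbb E\chi(\mathrm{Poi}(\mu))=\mathbb E\chi''(\mathrm{Poi}(\mu)+U),\qquad \partial_q^2\,\mathbb E\chi(\mathrm{Bin}(n,q))=n(n-1)\,\mathbb E\chi''(\mathrm{Bin}(n-2,q)+U).\tag{3}$$

## 5 Goodness of Fit Test

We test $H_0:p=u$. For this null, the private chi-squared statistic of [GLRV16] is a multiple of $Q=\sum_i(W_i-\lambda)^2$. We begin by recording what it achieves on the noisy table.

**Lemma 5.1.** *For a large constant $A$, the Monte Carlo test based on $Q$ succeeds at $n=\lceil A\sqrt v\,d^{3/4}\rceil$.*

*Proof.* Put $D=\sum_i(X_i-\lambda)^2$, $R=n(n-1)\|p-u\|_2^2$ and $R_0=n^2/d\ge A^2v\sqrt d$. A far $p$ has $R\ge2\Delta^2R_0$.

Up to an additive constant, $D$ is twice the number of pairs of records that share a cell. Thus $\mathbb ED=n-\lambda+R$ and
$$\operatorname{Var}D\le C\Big(n^2\|p\|_2^2+n^3\sum_ip_i(p_i-1/d)^2\Big)\le C(R_0+R+\lambda R+R^{3/2}).$$
Given $X$, the statistic $Q$ has mean $D+dv$ and variance at most $C(dv^2+vD)$. So the mean of $Q$ exceeds its null mean by $R$, and its standard deviation is at most $(C/A^2+o(1))(R+R_0)$. Apply Chebyshev's inequality and Lemma 4.1. ∎

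### 5.1 Distribution of the Denoised Table

Cut the interval $[0,n]$ at the points of a Poisson process of rate $1/b=\epsilon/2$. Let $\mathcal B$ be the law of the multiset of lengths of the pieces.

**Theorem 5.2.** *Let $x$ be any table with total $n$. Put $M=\max_ix_i$ and $\mu=\frac12\sum_ie^{(x_i-M)/b}$, and suppose that $\mu>n/b$. With Laplace noise, the law of the multiset of positive entries of $\Pi(x+Z)$ is within total variation distance $\exp\big(-(\sqrt\mu-\sqrt{n/b})^2\big)$ of $\mathcal B$.*

*Proof.* Let $J$ be the number of cells with $x_i+Z_i>M$. It is a sum of independent Bernoulli variables and has mean $\mu$. Given which cells these are, their excesses over $M$ are i.i.d. exponential with mean $b$.

Sort the excesses as $E_1>\dots>E_J$ and set $E_{J+1}=0$. By Rényi's representation, given $J$ the variables $\xi_j=j(E_j-E_{j+1})$ are again i.i.d. exponential with mean $b$. Extend them to an infinite i.i.d. sequence, which is then independent of $J$. Put $\Gamma_k=\xi_1+\dots+\xi_k$. For $k\le J$ we have $\Gamma_k=\sum_{i\le k}(E_i-E_{k+1})$.

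Let $k$ be the first index with $\Gamma_k\ge n$, and set $\xi'=(\xi_1,\dots,\xi_{k-1},n-\Gamma_{k-1})$. These are the lengths that define $\mathcal B$. Given $k$, the vector $\xi'$ is uniform on the simplex of total $n$. The map
$$\xi'\mapsto\Big(\sum_{j=i}^k\xi'_j/j\Big)_{i\le k}$$
is a linear bijection from this simplex onto its set of nonincreasing vectors. The image is therefore uniform on that set, so as a multiset it also has law $\mathcal B$.

If $\Gamma_J\ge n$, Lemma 3.2 shows that the image is exactly the sorted list of positive entries of $\Pi(x+Z)$. Finally, for $t>0$,
$$\Pr[\Gamma_J<n]\le e^{tn/b}\,\mathbb E(1+t)^{-J}\le\exp\Big(\frac{tn}b-\frac{\mu t}{1+t}\Big).$$
Take $1+t=\sqrt{\mu b/n}$. ∎

For example, let $\epsilon=0.1$, $d=10^5$ and $n=250{,}000$. By Jensen's inequality, every table with counts at most $20$ has $\mu>20{,}800$, so the error in Theorem 5.2 is below $e^{-1000}$. One such table has two or three records in every cell. Another has twenty records in one eighth of the cells and none elsewhere. After denoising, no symmetric statistic can tell these two apart. Before denoising, $Q$ separates them by more than seven standard deviations.

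### 5.2 Lower Bounds

To get tight bounds we must allow some true counts to exceed the threshold, and we must also treat Gaussian noise.

Let $\rho=1/2$ if $\Delta<1/2$, and $\rho=(1-\Delta)/2$ otherwise. Draw $B_1,\dots,B_d$ i.i.d. from $\mathrm{Bern}(\rho)$, and let $p$ be uniform on $\{i:B_i=1\}$ (with $p=u$ if this set is empty). Then $p$ is far with probability $1-o(1)$.

Let $P_0$ and $P_1$ be the laws of $\tilde X$ under $u$ and under this random $p$. A successful test forces $d_{TV}(P_0,P_1)\ge1-\alpha-\beta-o(1)$, so it is enough to show that this distance is small.

Let $Y_0\sim\mathrm{Poi}(\lambda)$ and $Y_1\sim\mathrm{Poi}(\lambda B_1/\rho)$, and let $f_j$ be the density of $Y_j+Z_1$. The next lemma says that only the upper tails of these densities matter, and only up to a shift.

**Lemma 5.3.** *Let $a,\tau\in\mathbb R$ be such that $f_0(\cdot-a)$ and $f_1$ each give mass at most $1/2$ to $(\tau,\infty)$. Put $H=\int_\tau^\infty\big(\sqrt{f_1(w)}-\sqrt{f_0(w-a)}\big)^2dw$. Then*
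$$d_{TV}(P_0,P_1)\le\sqrt{2dH}+2\Pr\Big[\sum_i(Z_i-\tau-|a|)_+<n\Big]+C\sqrt{\frac{\lambda+\lambda^2}v}+o(1).$$

*Proof.* We first pass to independent cells. For both kinds of noise, the chi-squared divergence of $Z_1+1$ from $Z_1$ is at most $4/v$. Add to $Z$ a single record drawn from $p$. The likelihood ratio is $\sum_ip_if(Z_i-1)/f(Z_i)$, which has variance at most $4\|p\|_2^2/v$. By the triangle inequality, changing the number of records from $n$ to $N$ changes the law of $W$ by at most $|N-n|\,\|p\|_2/\sqrt v$.

Given $B$, a table with independent $\mathrm{Poi}(\lambda B_i/\rho)$ entries is multinomial with parameter $p$ and a random total $N$. We have $\mathbb E|N-n|\le C\sqrt{d(\lambda+\lambda^2)}$, and $\|p\|_2^2\le2/(\rho d)$ with probability $1-o(1)$. The same bounds hold under the null. At the cost of the last two terms of the lemma, we may therefore take the entries of $W$ to be i.i.d. with density $f_j$. The map $\Pi$ still uses the total $n$.

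By Lemma 3.2, outside the event in the second term, $\tilde X$ equals $\Pi((W+a-\tau)_+)$ under the null and $\Pi((W-\tau)_+)$ under the alternative. It remains to compare these two inputs to $\Pi$.

Let $q_0,q_1\le1/2$ be the two tail masses. In one coordinate, the atoms at zero contribute
$$(\sqrt{1-q_0}-\sqrt{1-q_1})^2\le(\sqrt{q_0}-\sqrt{q_1})^2\le H$$
to the squared Hellinger distance, and the rest contributes $H$. Squared Hellinger distance is subadditive over independent coordinates, and its square root bounds total variation. ∎

For Laplace noise, define $L_0\ge1$ by $L_0(L_0+\ln L_0)=1+\frac14\epsilon\ln d$. Equivalently,
$$2bL_0(L_0+\ln L_0)=2b+\ln d.\tag{4}$$
With $y=\frac12\sqrt{\epsilon\ln d}$ we have $L_0=\Theta(1+y)$ and $(L_0+\frac12\ln L_0)^2=y^2+1+\frac14\ln^2L_0$. Hence $L_0+\frac12\ln L_0=y+O(1)$, which gives
$$N_{\rm Lap}=\Theta(bd\,e^{-L_0}),\qquad e^{L_0}=d^{o(1)}.$$

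**Theorem 5.4.** *With Laplace noise, no test of uniformity based on $\tilde X$ succeeds at any $n\le cN_{\rm Lap}$.*

*Proof.* Let $L=L_0+A$ for a constant $A\ge3+\ln(1/\rho)$, and suppose that $n\le n_0=\frac12bd\,e^{-L}$. Put $M_j=\mathbb Ee^{Y_j/b}$. Then $1\le M_0\le M_1\le e^{2\lambda/(\rho b)}\le e$, where the second inequality is Jensen's. Choose
$$a=b\ln(M_1/M_0)\in[0,b],\qquad\tau=b(L-2).$$

We have $e^{-|w-y|/b}\le e^{(y-w)/b}$, with equality for $y\le w$. So for $w\ge\tau$, both $f_1(w)$ and $f_0(w-a)$ lie between $(1-R)\bar f(w)$ and $\bar f(w)$, where
$$\bar f(w)=\frac{M_1}{2b}e^{-w/b},\qquad R=\max_{j}\frac{\mathbb E[e^{Y_j/b};\,Y_j>b(L-3)]}{M_j}.$$
Since $\int_\tau^\infty\bar f\le1/2$, Lemma 5.3 applies with $H\le R^2$.

Tilting the law of $Y_j$ by $e^{y/b}$ gives a mixture of Poisson laws with means at most $be^{-L}/\rho$. The bound $\Pr[\mathrm{Poi}(\mu)\ge t]\le(e\mu/t)^t$ yields
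$$-\ln R\ge b(L-3)\big(L-1+\ln\rho+\ln(L-3)\big)\ge b\big(L_0(L_0+\ln L_0)+A-3\big).$$
By (4), $dH\le e^{-4(A-2)}$.

Next, $\sum_i(Z_i-b(L-1))_+$ has mean $e\,n_0$ and variance at most $2eb\,n_0$. The second term of Lemma 5.3 is therefore $O(b/n_0)=o(1)$. The third term is $O(e^{-A/2})$. A large $A$ makes $d_{TV}(P_0,P_1)$ as small as we wish. ∎

With Gaussian noise a shift cannot make the tails agree exactly, but it removes the leading part of their difference.

**Theorem 5.5.** *With Gaussian noise, no test of uniformity based on $\tilde X$ succeeds at any $n\le cN_{\rm Gauss}$.*

*Proof.* Suppose that $n\le n_0=AN_{\rm Gauss}$ for a small constant $A$. The constants below do not depend on $A$. Note that $\lambda/\omega=o(1)$. Define $\tau$ by $d\,g(-\tau)=3n_0$, so that $\tau^2\sim\frac25\sigma^2\ln d$ by (2). Put $w_1=2\sigma\sqrt{\ln d}$ and $I=[\tau/2,2w_1]$.

Write $f_j=fM_j$, where $M_j(w)=\mathbb ER(Y_j,w)$ and $R(y,w)=\exp((wy-y^2/2)/\sigma^2)$. For $y\ge0$ and $w\in I$ we have $R\le e^{4y/\omega}$ and $|w-y|/\sigma^2\le(4+y/\omega)/\omega$. Also
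$$\partial_wR=\frac y{\sigma^2}R,\qquad\partial_y^2R=\Big(\frac{(w-y)^2}{\sigma^4}-\frac1{\sigma^2}\Big)R,\qquad\partial_w\partial_y^2R=\frac{2(w-y)}{\sigma^4}R+\frac y{\sigma^2}\partial_y^2R .$$
It follows that each of
$$\frac{\sigma^2}\omega|\partial_wR|,\qquad\sigma^2|\partial_w^2R|,\qquad\omega^2|\partial_y^2R|,\qquad\omega\sigma^2|\partial_w\partial_y^2R|$$
is at most $Ce^{5y/\omega}$. Moreover $\mathbb Ee^{5(\mathrm{Poi}(\mu)+2)/\omega}\le C$ for all $\mu\le\lambda/\rho$, and $R\ge1$ for $y\le\tau$. So on $I$,
$$\tfrac12\le M_j\le C,\qquad|M_j'|\le C\omega/\sigma^2,\qquad|M_j''|\le C/\sigma^2 .$$

The Poisson parameter of $Y_1$ has mean $\lambda$ and variance $O(\lambda^2)$. A second order Taylor expansion in this parameter, using (3), gives
$$|M_1-M_0|\le C\lambda^2/\omega^2,\qquad|M_1'-M_0'|\le C\lambda^2/(\omega\sigma^2).$$
Put $\ell=\ln(f_1/f_0)$ and $V=-\ln f_0$. Since $V'=w/\sigma^2-M_0'/M_0$ and $\omega/\sigma^2=o(1/\omega)$, we obtain on $I$
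$$|\ell|\le\frac{C\lambda^2}{\omega^2},\qquad|\ell'|\le\frac{C\lambda^2}{\omega\sigma^2},\qquad V'\ge\frac c\omega,\qquad|V''|\le\frac C{\sigma^2}.$$

We can therefore choose $a$ with $f_0(\tau-a)=f_1(\tau)$ and $|a|\le C\lambda^2/\omega=o(\omega)$. The log ratio
$$\ln\frac{f_1(w)}{f_0(w-a)}=\ell(w)-V(w)+V(w-a)$$
vanishes at $\tau$. On $[\tau,w_1]$ its absolute value is at most $C\lambda^2(w-\tau)/(\omega\sigma^2)=o(1)$.

A Chernoff bound with parameter $2/\omega$ shows that both densities have mass $O(d^{-2})$ beyond $w_1$. In particular both have mass $o(1)$ beyond $\tau$. Using $f_1\le Cf$ on $I$ and then (2),
$$dH\le\frac{Cd\lambda^4}{\omega^2\sigma^4}\,\mathbb E(Z_1-\tau)_+^2+o(1)\le\frac{Cn_0^5}{d^4\omega\sigma^4}+o(1)=CA^5+o(1).$$

The sum $\sum_i(Z_i-\tau-|a|)_+$ has mean $(3-o(1))n_0$ and variance $O(\omega n_0)=o(n_0^2)$. So the other terms of Lemma 5.3 are $o(1)$. A small $A$ completes the proof. ∎

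### 5.3 Monte Carlo Test: `MCSupp`

An uneven distribution tends to put the mass of the denoised table into fewer cells. This suggests using the statistic $K=\#\{i:\tilde X_i>0\}$.

> **Algorithm 1.** `MCSupp`(denoised table $\tilde X$, noise distribution, $\alpha$)
>
> 1. Count the number $K$ of positive cells of $\tilde X$.
> 2. For $t=1,\dots,\lceil1/\alpha\rceil$, draw a table from $\mathrm{Multinomial}(n,u)$, add fresh noise, denoise it, and count its positive cells $K_t$.
> 3. If $K<\min_tK_t$, return Reject. Otherwise return Fail to Reject.

By Lemma 4.1, this test has Type I error at most $\alpha$ at every sample size. To study its power, define
$$S(\tau)=\sum_i(W_i-\tau)_+,\qquad K(\tau)=\#\{i:W_i>\tau\},$$
with means $s_p(\tau)=\sum_i\mathbb Eg(X_i-\tau)$ and $k_p(\tau)=\sum_i\mathbb EF(X_i-\tau)$. Let $\tau_p$ solve $s_p(\tau_p)=n$, and write $\bar k_p=k_p(\tau_p)$.

For $\tau>0$ and $x\ge0$ we have $F(x-\tau)\le F(-\tau)+x/\tau$. This follows from the convexity of $F$ on the negative axis when $x\le\tau$, and is trivial otherwise. Hence
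$$k_p(\tau)\le dF(-\tau)+n/\tau\qquad\text{for every }p.\tag{5}$$

**Lemma 5.6.** *Suppose that $n/\omega\to\infty$. For Gaussian noise, suppose also that $n=\lceil AN_{\rm Gauss}\rceil$ with $A$ fixed. There is a constant $C_*$, independent of $A$, such that for large $d$ the test `MCSupp` succeeds provided that $\bar k_u-\bar k_p\ge C_*\sqrt{n/\omega}$ for all far $p$.*

*Proof.* Fix any $p$ and a constant $t\ge1$. Define $\tau^-<\tau_p<\tau^+$ by $s_p(\tau^\mp)=n\pm t\sqrt{n\omega}$. For Gaussian noise we have $d\,g(-\tau^-)\le2n$, so $\tau^-\ge\frac12\sigma\sqrt{\ln d}$.

The inequality $f\le CF/\omega$ holds everywhere for Laplace noise. For Gaussian noise it holds to the right of $-2\sigma\sqrt{\ln d}$, a point where $F\le1/d$. Integrating gives
$$F(x)-F(y)\le C(g(x)-g(y))/\omega+1/d\qquad(-\infty\le y\le x).$$
Thus $k_p(\tau^-)\le Cn/\omega$ and $k_p(\tau^-)-k_p(\tau^+)\le Ct\sqrt{n/\omega}$.

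Now let $\tau$ be $\tau^-$ or $\tau^+$. Moving one record changes $\mathbb E[S(\tau)\mid X]$ by at most $1$, and changes $\mathbb E[K(\tau)\mid X]$ by at most $1/\omega$. By the Efron–Stein inequality, these conditional means have variances at most $n$ and $n/\omega^2$.

Given $X$ the cells are independent, so $\operatorname{Var}(K(\tau)\mid X)\le\mathbb E[K(\tau)\mid X]$. Also
$$\operatorname{Var}(x+Z_1)_+\le\min\{v,\ \mathbb E(x+Z_1)_+^2\}\le C\omega g(x).$$
The last inequality holds for all $x$ with Laplace noise, and for $x\le-\tau/2$ with Gaussian noise. In the Gaussian case at most $2n/\tau$ cells have $X_i>\tau/2$, and together they contribute at most $2n\sigma^2/\tau\le4n\omega$. Therefore
$$\operatorname{Var}S(\tau)\le Cn\omega,\qquad\operatorname{Var}K(\tau)\le Cn/\omega .$$

With probability at least $1-C/t^2$, we have $S(\tau^-)>n>S(\tau^+)$, and both $K(\tau^\pm)$ are within $t\sqrt{n/\omega}$ of their means. On this event $K(\tau^+)\le K\le K(\tau^-)$, so $|K-\bar k_p|\le Ct\sqrt{n/\omega}$. Choose $t$ large and apply Lemma 4.1. ∎

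We verify the condition of this lemma in Section 7.

## 6 Independence Testing

We now arrange the cells in a $d_1\times d_2$ table, where $d_1,d_2\ge2$ and $d=d_1d_2$. The null hypothesis is that $p$ is a product distribution.

**Theorem 6.1.** *Let $\Delta\le1/100$. A successful test of independence based on $\tilde X$ needs $\Omega(N_{\rm Lap})$ samples with Laplace noise and $\Omega(N_{\rm Gauss})$ samples with Gaussian noise. With Laplace noise the sample complexity is $d^{1-o(1)}/\epsilon$, and it is $\Theta(d/\epsilon)$ when $\epsilon\ln d=O(1)$.*

*Proof.* The uniform distribution is a product, and the proofs of Theorems 5.4 and 5.5 bound $d_{TV}(P_0,P_1)$. So it suffices to show that the random $p$ of Section 5.2, with $\rho=1/2$, is far from all products with probability $1-o(1)$.

The table contains at least $d/9$ disjoint $2\times2$ blocks. Each block independently has probability $1/8$ of meeting the support of $p$ in exactly one of its two diagonals. With probability $1-o(1)$ there are at least $(1-o(1))d/72$ such blocks, and the positive entries of $p$ equal $a=(2+o(1))/d$.

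Consider such a block, say with $p_{11}=p_{22}=a$ and $p_{12}=p_{21}=0$. A product $q$ satisfies $q_{11}q_{22}=q_{12}q_{21}$, so $\min(q_{11},q_{22})\le\max(q_{12},q_{21})$. The block therefore contributes at least $a$ to $\|p-q\|_1$. Summing over blocks gives $d_{TV}(p,q)\ge1/72-o(1)$.

The upper bounds follow from Lemma 4.2. ∎

For comparison, $O(d^{2/3})$ samples suffice to test independence without privacy [DK16]. A generic reduction then gives an $\epsilon$-differentially private test with $O(d^{2/3}/\epsilon)$ samples; see [CDK17, Section 3].

## 7 Power Results

We return to $H_0:p=u$ and show that the bounds of Section 5.2 are attained.

### 7.1 Laplace Noise

**Theorem 7.1.** *With Laplace noise, the sample complexity of testing uniformity from $\tilde X$ is $\Theta(N_{\rm Lap})$.*

*Proof.* The lower bound is Theorem 5.4. If $L_0$ is bounded by a constant, then $N_{\rm Lap}=\Theta(bd)$ and Lemma 4.2 gives the upper bound. So assume that $L_0$ exceeds a large constant. We show that `MCSupp` succeeds at a suitable $n$.

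Write $n=\frac12bd\,e^{-L}$. Choose $n$ and an integer $j$ so that
$$L_0-4\le L\le L_0-3,\qquad j-1\le bL\le j-\tfrac34 .$$
This is possible because $bL$ ranges over an interval of length $b\ge2$, in steps of size at most $b/n=o(1)$. By (1),
$$\bar k_p=\frac nb-\Psi_p,\qquad\text{where }\Psi_p=\sum_i\mathbb E\,\psi\Big(\frac{X_i-\tau_p}b\Big).$$
Also $\tau_p\ge bL$ for every $p$, because $s_p(bL)\ge d\,g(-bL)=n$.

Let $\pi_q$ be the mass function of $\mathrm{Bin}(n,q)$. Put $\pi=\pi_{1/d}$ and $\Lambda=d\pi(j)/b^2$. The ratio $\pi(i+1)/\pi(i)=(n-i)/((i+1)(d-1))$ is at most $1/2$ for $i\ge j$, and at least $e^{-2L}$ for $i+1\le2bL$.

We first estimate $\Lambda$. On the one hand, $\pi(j)\le(e\lambda/j)^j\le e^{-2L}$. On the other hand, by (4),
$$\pi(j)\ge(\lambda/j)^je^{-2\lambda}\ge e^{-b(L+1)(L+2+\ln(L+1))}\ge e^{-b(L_0-2)(L_0+\ln L_0)}\ge e^bd^{-1/2}.$$
Since $e^b\ge b^2$, these bounds give
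$$\sqrt{n/b}\le\sqrt d\le\Lambda\le2e^{-L}n/b.\tag{6}$$

Under the null, we use $\psi(y)\le y_+^2/2$ and $\tau_u\ge j-1$ to get
$$\Psi_u\le\frac d{2b^2}\sum_{i\ge j}(i-j+1)^2\pi(i)\le6\Lambda .$$

Now let $p$ be far, and put $\zeta=\frac18\ln(1+\Delta/2)$. We claim that $\Psi_p\ge ce^{\zeta L}\Lambda$.

If $\tau_p>b(L+\zeta)$, then (5) gives $\bar k_p\le(e^{-\zeta}+1/L)\,n/b$. So $\Psi_p\ge cn/b$, and the claim follows from (6).

Otherwise put $j'=j+\lfloor2\zeta b\rfloor\le2bL$. Then $j'-\tau_p\ge\frac34+\lfloor2\zeta b\rfloor-\zeta b\ge\frac14$. The function $G(q)=\mathbb E\psi((\mathrm{Bin}(n,q)-\tau_p)/b)$ is convex by (3) and vanishes at $0$, so $G(q)/q$ is nondecreasing. Take $q=(1+\Delta/2)/d$. Since $\sum_i(p_i-1/d)_+\ge\Delta$, the cells with $p_i\ge q$ have total mass at least $\Delta/2$. Thus
$$\Psi_p\ge\frac\Delta{2q}\,G(q)\ge\frac\Delta{2q}\,\psi\Big(\frac1{4b}\Big)\pi_q(j')\ge\frac{cd}{b^2}\,\pi_q(j').$$
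Finally,
$$\pi_q(j')\ge(1+\Delta/2)^{bL}e^{-\lambda}\pi(j')\ge e^{8\zeta bL-\lambda-4\zeta bL}\,\pi(j)\ge e^{\zeta L}\pi(j),$$
where the last step uses $\lambda\le b\le\zeta bL$. This proves the claim.

We conclude that $\bar k_u-\bar k_p\ge(ce^{\zeta L}-6)\sqrt{n/b}$. For large $L$, Lemma 5.6 applies. ∎

### 7.2 Gaussian Noise

**Theorem 7.2.** *With Gaussian noise, the sample complexity of testing uniformity from $\tilde X$ is $\Theta(N_{\rm Gauss})$, and `MCSupp` attains this order.*

*Proof.* The lower bound is Theorem 5.5. Let $n=\lceil AN_{\rm Gauss}\rceil$ for a large constant $A$, so that $\lambda/\omega=o(d^{-1/6})$. The constants below do not depend on $A$.

We start with the null. Let $Y\sim\mathrm{Bin}(n,1/d)$, let $\chi$ be one of $f,F,g$, and let $\frac12\sigma\sqrt{\ln d}\le\tau\le\sigma\sqrt{\ln d}$. By log-concavity and (2), $\chi(x-\tau)\le\chi(-\tau)e^{Cx/\omega}$ for $x\ge0$. Also $\chi(x-\tau)\ge\chi(-\tau)$ for $0\le x\le2\tau$. Hence
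$$\mathbb E\chi(Y-\tau)=\chi(-\tau)\big(1+O(\lambda/\omega)\big).$$
Writing $\tau_u=\sigma z$, we deduce from (2) that $z^2\sim\frac25\ln d$ and
$$\bar k_u\sim dF(-\tau_u)\sim\frac{nz}\sigma=\Theta(n/\omega),\qquad h:=\frac{\mathbb Ef(Y-\tau_u)}{\mathbb EF(Y-\tau_u)}=\frac{z+(1+o(1))/z}\sigma .$$

We claim that every far $p$ satisfies
$$\bar k_u-\bar k_p\ge c\,\bar k_u\lambda^2/\sigma^2.\tag{7}$$
Put $\tau_1=\tau_u+\sigma/(2z)$. If $\tau_p>\tau_1$, then (5) gives $\bar k_p\le(e^{-1/2}+o(1))\bar k_u$, which is stronger than (7).

Suppose instead that $\tau_p\le\tau_1$. Let $\phi=hg-F$ and $J(q,\tau)=\mathbb E\phi(\mathrm{Bin}(n,q)-\tau)$. Then
$$\sum_iJ(p_i,\tau_p)=hn-\bar k_p,\qquad d\,J(1/d,\tau_u)=hn-\bar k_u .$$
For $x\ge-\tau_1$,
$$\phi''(x)=f(x)\Big(h+\frac x{\sigma^2}\Big)\ge\frac{f(x)}{3\sigma z}.$$
So for $\tau\le\tau_1$, the function $J$ is convex in each argument. The choice of $h$ makes $\partial_\tau J(1/d,\tau_u)=0$, and therefore $J(1/d,\tau_p)\ge J(1/d,\tau_u)$.

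By (3) and Jensen's inequality, $s_p\ge s_u$, so $\tau_p\ge\tau_u$. For $q\le1/d$, the variable $\mathrm{Bin}(n-2,q)+U-\tau_p$ thus lies in $[-\tau_1,0]$ with probability at least $1/2$. On that interval,
$$\phi''\ge\frac{f(-\tau_1)}{3\sigma z}\ge\frac{c\,\bar k_u}{d\sigma^2}.$$
By (3), $\partial_q^2J(q,\tau_p)\ge cn^2\bar k_u/(d\sigma^2)$ for $q\le1/d$.

Subtract from $J(\cdot,\tau_p)$ its tangent line at $1/d$ and sum over the cells. The linear terms cancel, leaving
$$\bar k_u-\bar k_p\ge\sum_iJ(p_i,\tau_p)-d\,J(1/d,\tau_p)\ge\frac{cn^2\bar k_u}{d\sigma^2}\sum_i(1/d-p_i)_+^2\ge\frac{cn^2\bar k_u\Delta^2}{d^2\sigma^2}.$$
This proves (7).

The right side of (7) is at least $cA^{5/2}\sqrt{n/\omega}$. For large $A$, Lemma 5.6 applies. ∎

### 7.3 A Sharp Threshold

Let $\kappa^*\in(1-\Delta,1)$ be the unique solution of
$$\kappa=1-\Delta+\Delta\exp\Big(-\frac\kappa{2(1-\Delta)}\Big).\tag{8}$$
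For example, $\kappa^*\approx0.739$ when $\Delta=1/2$.

**Theorem 7.3.** *Use Laplace noise, and let $d\to\infty$ with $\epsilon\ln d\to0$ and $n\epsilon/d\to\kappa\in(0,\infty)$.*

1. *If $\kappa<\kappa^*$, every test of uniformity based on $\tilde X$ with Type I error at most $\alpha$ has power at most $\alpha+o(1)$ at some far distribution.*
2. *If $\kappa>\kappa^*$, then `MCSupp` has power $1-o(1)$, uniformly over far distributions.*

*Proof.* Put $\theta=\kappa/2=\lim\lambda/b$.

For item 1, let $p$ be uniform on a uniformly random set of $\lfloor(1-\Delta)d\rfloor$ cells, so that $p$ is far. Under either $u$ or a given such $p$, Bernstein's inequality shows that with probability $1-o(1)$ all counts are within $O(\sqrt{b\ln d}+\ln d)=o(b)$ of their means.

So in Theorem 5.2, $2\mu/d$ tends to $1$ under $u$, and to the right side of (8) under $p$. Both limits exceed $\kappa=\lim2n/(bd)$. In both cases, the multiset of positive entries therefore has law within $o(1)$ of $\mathcal B$. After averaging over $p$, both laws of $\tilde X$ are invariant under permutations of the cells. They are thus within $o(1)$ of each other.

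For item 2, Lemma 5.6 holds for every fixed $\beta$, so it suffices to show that $\liminf\inf_{p\text{ far}}(\bar k_u-\bar k_p)/d>0$. Let $F_1$ and $g_1$ denote $F$ and $g$ for $b=1$. Let $V=X_I/b$ for a uniformly random cell $I$, and let $t=\tau_p/b$. Then
$$\mathbb EV=\mathbb Eg_1(V-t)=\lambda/b,\qquad\bar k_p/d=\mathbb EF_1(V-t).$$
The function $\phi=F_1\circ g_1^{-1}$ is bounded, strictly increasing, differentiable, concave and $1$-Lipschitz. It is the identity on $(0,\frac12]$ and is strictly concave on $[\frac12,\infty)$. Jensen's inequality gives $\bar k_p/d\le\phi(\lambda/b)$. Under $u$ we have $\operatorname{Var}V\to0$, so $\bar k_u/d\to\phi(\theta)$.

Suppose, for a contradiction, that $\bar k_p/d\to\phi(\theta)$ along a subsequence of far distributions. Then $\mathbb ED(V-t)\to0$, where
$$D(y)=\phi(\theta)+\phi'(\theta)(g_1(y)-\theta)-F_1(y)\ge0 .$$
We have $t>0$ because $g_1(y)>y$, and $t$ is bounded above by (5). Since $D$ grows linearly at $+\infty$, the variables $V$ are uniformly integrable.

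Pass to a further subsequence along which $t$ converges and $V$ converges in law, and keep the same names for the limits. They satisfy
$$\mathbb EV=\mathbb Eg_1(V-t)=\theta,\qquad D(V-t)=0\ \text{ a.s.},\qquad\mathbb E(\theta-V)_+\ge\Delta\theta .$$
The last inequality follows from Jensen's inequality and $\sum_i(1/d-p_i)_+\ge\Delta$.

If $\theta>1/2$, then $D$ has a single zero. So $V=\theta$ almost surely, which contradicts the last inequality.

If $\theta\le1/2$, then $D=\psi$. So $0\le V\le t$ and $\mathbb Ee^{V-t}=\kappa$. Put $s=\theta/t$. Among variables in $[0,t]$ with mean $\theta$, the variable $t\cdot\mathrm{Bern}(s)$ maximizes the mean of every convex function. Hence
$$\Delta\le1-s,\qquad\kappa\le1-(1-s)(1-e^{-\theta/s}).$$
The last expression increases with $s$, so $\kappa$ is at most the right side of (8). This contradicts $\kappa>\kappa^*$. ∎

## 8 Conclusion

For large tables and a fixed distance, we determined up to constants the sample complexity of testing uniformity from a denoised table, and we showed that the lower bounds extend to independence. Denoising never increases the Euclidean error of a table, yet it increases the sample size needed for testing by a power of the number of cells. A curator who publishes a denoised table should therefore publish the noisy table as well, which stays within the same $(\epsilon,\delta)$ guarantee.

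Our lower bounds concern the denoising map of Section 3 applied to continuous Laplace or Gaussian noise. They cannot hold for every consistent release, since a table can be made to encode the outcome of a private test. We have not determined how the rates depend on $\Delta$ as $\Delta\to0$. Matching upper bounds remain open for nonuniform nulls, and for independence outside the case of Laplace noise with $\epsilon\ln d=O(1)$.
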